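# THE MINIMUM PRINCIPLE WITH RESTRICTED PHASE COORDINATES AND FEEDBACK LINEARIZABILITY

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

The purpose of this paper is to determine which nonlinear control systems have the property that, under convexity assumptions on the cost and the constraints, the minimum principle is both necessary and sufficient. Tagawa [14, Theorem 4.1] established this property for $\dot x=A(t)x+b(u,t)$ with a convex phase constraint and a strictly feasible trajectory. His proof rests on the fact that the set of trajectories is *quasi-convex*, that is, has convex closure. We shall prove a converse for smooth systems

$$\dot x=f(t,x)+G(t,x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m. \tag{1.1}$$

Convexity depends on the coordinates, so we pose the question in a generous, invariant form. Trajectories may be confined to a small neighborhood of a point, and the data may be required to be as strongly convex as one pleases. The neighborhood and the degree of convexity must only be fixed before the problem is given. We work at *regular* points, where the usual controllability distributions have constant rank. These points form an open dense set. The results are as follows.

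1. If $U=\mathbb R^m$, the minimum principle is necessary and sufficient for all such strictly feasible problems *if and only if* the system becomes linear after a feedback and a change of coordinates, both possibly depending on time.
2. If it does not, then for every $U$ not contained in a hyperplane, sufficiency already fails for a least squares problem with at most one phase constraint. The constraint is a moving ball of any prescribed radius.
3. If, in the situation of 2, the columns of $G$ span an involutive distribution, as they do for a scalar control, then some tube cut out by such balls contains both a strictly feasible trajectory and an *isolated* trajectory. The latter is an extremal and a local minimizer for every cost. Thus no local condition, of any order, can characterize optimality.

Among sufficient conditions for nonlinear systems, those of Mangasarian [11] and Zeidan [16] are tested on a given extremal and its multiplier. Polyak [12] and Reißig [13] showed that smooth nonlinear maps and flows preserve the convexity of small balls. This suggests that enough convexity in the data should overcome any smooth nonlinearity, and our results show that with phase constraints it does not. Convex reformulations of particular problems are known, see [1], and Westenbroek et al. [15] studied stationary points of finite-horizon problems for feedback linearizable systems. The bracket criterion for linearizability is due to Jakubczyk and Respondek [8] and to Hunt, Su and Meyer [7]. The closest rigidity theorem is that of Baratchart and Pomet [2] on linearization by homeomorphisms. The rigid curves of Bryant and Hsu [3] are isolated in another sense, with fixed endpoints and in the $C^1$ topology. We know of no earlier derivation of linearizability from the sufficiency of an optimality condition.

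Section 2 contains definitions and a normal form. In Section 3 we construct the required variations. The construction starts from the classical Legendre–Clebsch and Goh forms [6], [9]; the new step is to concentrate the multiplier at times when the fast components of the variation vanish. Section 4 contains the theorems on control problems.

## § 2. Preliminaries.

The fields $f$ and $G=(g_1,\dots,g_m)$ are of class $C^\infty$ on an open subset of $\mathbb R\times\mathbb R^n$. The letter $W$ denotes an open part of this set, with sections $W_t$. A *process in $W$* on a compact interval $I=[a,b]$ is a solution $(x,u)$ of (1.1) with $u$ bounded, measurable and $U$-valued, and $x(t)\in W_t$. Changes of coordinates are smooth and may depend on $t$. Covectors are rows.

DEFINITION 2.1. Put $[X,Y]=Y_xX-X_xY$ and $\operatorname{ad}X=X_t+[f,X]$, and let

$$D_0=0,\qquad D_j=\operatorname{span}\{\operatorname{ad}^s g_i : 0\le s<j,\ 1\le i\le m\}.$$

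A point $q$ is *regular* if $D_1,\dots,D_n$ have constant dimension near $q$. We call $D_j$ *involutive at* $q$ if the bracket of any two of its sections belongs to $D_j$ at $q$.

Since $\operatorname{ad}$ is the bracket with $\partial_t+f$, these notions do not depend on the coordinates. Near a regular point $D_{n+1}=D_n$.

DEFINITION 2.2. Let $K\ge0$. A function $\varphi(x,t)$, of class $C^1$ in $x$, is *$K$-convex on $W$* if

$$\varphi(y,t)\ge\varphi(x,t)+\varphi_x(x,t)(y-x)+K|\varphi_x(x,t)|\,|y-x|^2\qquad(x,y\in W_t).$$

For example, $|x-c(t)|^2$ is $K$-convex if $|x-c(t)|\le 1/(2K)$ on $W$.

DEFINITION 2.3. Let $(\bar x,\bar u)$ be a process, and let $A(t)$ be the derivative of $f+G\bar u(t)$ in $x$ at $(t,\bar x(t))$. A row function $\mu$ is a *normal* to the process if, for some Lipschitz function $p$,

$$\mu=-(\dot p+pA),\qquad p(t)G(t,\bar x(t))=0,\qquad p(a)=p(b)=0. \tag{2.1}$$

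Integration by parts gives

$$\int_I\mu\eta\,dt=\int_I p(\dot\eta-A\eta)\,dt\qquad\text{for all Lipschitz }\eta. \tag{2.2}$$

If $\mu$ is a normal in the coordinates $\Phi(t,x)$, then by the chain rule $\mu\Phi_x(t,\bar x)$ is a normal in the original ones.

The following normal form is classical [8].

LEMMA 2.1. *Let $q$ be regular, and let $D_1,\dots,D_k$, $k\ge1$, be involutive near $q$. Then there are coordinates $(\xi_1,\dots,\xi_k,\zeta)$ near $q$ in which $D_j$, $j\le k$, is spanned by the directions of $\xi_1,\dots,\xi_j$, and (1.1) reads*

$$\dot\xi_1=\alpha(t,x)+\beta(t,x)u,\qquad \dot\xi_j=P_j\xi_{j-1}\ \ (2\le j\le k),\qquad \dot\zeta=F(t,\xi_k,\zeta). \tag{2.3}$$

*Here $\beta$ is onto, the $P_j$ are coordinate projections, and $D_{k+1}=D_k\oplus\operatorname{im}F_{\xi_k}$.*

*All the $D_j$ are involutive near $q$ if and only if, in some coordinates near $q$,*

$$\dot y=\mathbf Ay+\mathbf B\bigl(\alpha(t,y)+\beta(t,y)u\bigr) \tag{2.4}$$

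*with constant matrices $\mathbf A,\mathbf B$ and with $\beta$ onto.*

PROOF. The Frobenius theorem, applied to $D_1\subset\dots\subset D_k\subset\ker dt$, gives coordinates adapted to the $D_j$. Write $f=(f_1,\dots,f_k,F)$. Since $D_{j+1}=D_j+\operatorname{ad}D_j$, the component $F$ depends only on $(t,\xi_k,\zeta)$. For the same reason $f_j$, $j\ge2$, depends only on $(t,\xi_{j-1},\dots,\xi_k,\zeta)$, and $\partial f_j/\partial\xi_{j-1}$ is onto. For $j=k,k-1,\dots,2$ in turn, take $f_j$ as a part of the coordinates $\xi_{j-1}$. This gives (2.3).

If all the $D_j$ are involutive, take the least $k\ge0$ with $D_{k+1}=D_k$. The equation for $\zeta$ then contains only $t$ and $\zeta$, and its flow reduces it to $\dot\zeta=0$. Conversely, for (2.4) we have $D_j=\operatorname{im}(\mathbf B,\dots,\mathbf A^{j-1}\mathbf B)$. Q.E.D.

In the coordinates (2.3), the condition $pG=0$ says that the $\xi_1$-component of $p$ vanishes. Hence $pA=pf_x$, and by (2.2) every trajectory $x$ in the chart satisfies

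$$\int_I\mu(x-\bar x)\,dt=\int_I p\,\bigl[f(t,x)-f(t,\bar x)-f_x(t,\bar x)(x-\bar x)\bigr]dt. \tag{2.5}$$

## § 3. Variations of non-linearizable systems.

In this section we shall construct trajectories which lie far on the negative side of a normal.

Let $q$ be a regular point such that $D_1,\dots,D_k$ are involutive near $q$, while $D_{k+1}$ is not involutive at $q$. Translate time so that $t=0$ at $q$. If $k\ge1$, use (2.3) and put $v=\xi_k$. If $k=0$, put $v=u$, $\zeta=x$ and $F=f+Gu$. In both cases $\dot\zeta=F(t,v,\zeta)$.

Let $\bar x$ be the trajectory through $q$ with a constant control $\bar u\in\mathbb R^m$. Derivatives of $F$ are evaluated along this process, and

$$B(t)=F_v,\qquad C(t)=F_\zeta,\qquad B_0=B(0).$$

The rank of $F_v$ is constant and positive. Choose a subspace $E$ which $B_0$ maps bijectively onto $\operatorname{im}B_0$. Near $q$, the distribution $D_{k+1}$ is spanned by the coordinate fields of $D_k$ and the fields $F_ve$, $e\in E$. Some bracket of these fields is not annihilated at $q$ by some covector $\lambda_0$ of the $\zeta$-space with $\lambda_0B_0=0$. Extend $\lambda_0$ to a smooth $\lambda(t)$ with $\lambda B=0$, and put, at $t=0$,

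$$S(e,e')=\lambda_0F_{vv}(e,e'),\qquad \Omega(e,e')=\lambda_0F_{v\zeta}(e,B_0e').$$

Brackets with coordinate fields produce only $F_{vv}$, while $\lambda_0[F_ve,F_ve']=\Omega(e',e)-\Omega(e,e')$. Therefore

$$S\ne0,\quad\text{or}\quad \Omega\text{ is not symmetric on }E. \tag{3.1}$$

Fix smooth nonnegative functions $h,\chi$ of period 1 and mean 1 with $h\chi=0$. Put $\kappa=\int_0^1h^2$ and $M_0=1+\max\{|e|:e\in E,\ |B_0e|\le2\}$. Let $I=[-T,T]$.

DEFINITION 3.1. A smooth curve $\gamma$ on $I$, with values in the $v$-space, is *moderate* if $w=\dot\gamma$ is supported in $[0,T/2]$ and

$$|\gamma|\le M_0,\quad |B_0\gamma|\ge1,\quad |tw|\le1,\quad \int_I|t|\,|w|^2\bigl(1+|B_0\gamma\cdot B_0w|\bigr)dt\le1. \tag{3.2}$$

LEMMA 3.1. *For every $T>0$, the functional*

$$\Theta(\gamma)=\int_I\Bigl[\frac\kappa2S(w,w)+\Omega(w,\gamma)\Bigr]dt$$

*is unbounded on the set of moderate curves.*

PROOF. Suppose first that $S(e,e)\neq0$ for some $e$. Take $e_0\in E$ with $|B_0e_0|=2$ and a nonzero $\psi\in C_c^\infty(0,1)$, and set

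$$\gamma(t)=e_0+\tau^{2/5}\psi(t/\tau)e.$$

As $\tau\to0$, we have $|tw|=O(\tau^{2/5})$, and the integral in (3.2) is $O(\tau^{1/5})$. Hence $\gamma$ is moderate for small $\tau$. Moreover $\Theta(\gamma)=c\tau^{-1/5}+o(1)$ with $c\ne0$.

Suppose next that $S=0$. By (3.1) there are $e,e'\in E$ with $B_0e,B_0e'$ orthonormal and $\Omega(e,e')\ne\Omega(e',e)$. Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a positive integer $L$, set

$$\gamma=e\cos\phi+e'\sin\phi,\qquad \phi(t)=2\pi L\,\psi\bigl(1+L^{-3}\log(2t/T)\bigr)\quad(t>0),$$

with $\phi=0$ for $t\le0$. Then $|B_0\gamma|=1$ and $B_0\gamma\cdot B_0w=0$. Also $|t\dot\phi|=O(L^{-2})$ and $\int |t|\dot\phi^2dt=O(L^{-1})$. Hence $\gamma$ is moderate for large $L$, and

$$\Theta(\gamma)=\pi L\,\bigl[\Omega(e',e)-\Omega(e,e')\bigr].$$

Q.E.D.

For moderate $\gamma$, let $z$ solve $\dot z=Bw+Cz$, $z(0)=B_0\gamma(0)$. The function $z-B\gamma$ vanishes at $0$ and has derivative $C(z-B\gamma)+(CB-\dot B)\gamma$. We can therefore fix $T$ so small that

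$$z=B_0\gamma+O(|t|),\qquad |z|\ge\tfrac12\qquad\text{on }I, \tag{3.3}$$

uniformly over all moderate $\gamma$. Fix also a smooth function $\theta$ with $\theta(\pm T)=0$ and $\theta=1$ on $[0,T/2]$.

In Definition 3.2 and Lemmas 3.2 and 3.3 we suppose $k\ge1$. We consider the linearized equations

$$\dot\eta_j=P_j\eta_{j-1}\quad(2\le j\le k),\qquad \dot\eta_{k+1}=B\eta_k+C\eta_{k+1}.$$

For $1\le i\le k$, write $w=\eta_i$ and $z=(\eta_{i+1},\dots,\eta_{k+1})$. The equations for the components of $z$ then take the form

$$\dot z=B_iw+C_iz. \tag{3.4}$$

DEFINITION 3.2. A *test of level $i$* is a triple $(w,z,p)$ of smooth functions on $I$ which satisfies (3.4) and

$$z(t)\ne0,\qquad p(t)z(t)=0\quad(t\in I),\qquad p(\pm T)=0.$$

We attach to it the rows $\mu'=-pB_i$ and $\mu''=-(\dot p+pC_i)$, and the numbers

$$\Gamma=\int_I(|\mu'|+|\mu''|)(|w|^2+|z|^2)\,dt,$$

$$\Gamma^*=\int_I\Bigl[\Bigl(|\mu'|+\frac{|\mu'w|}{|z|}\Bigr)(|w|^2+|z|^2)+|\mu''|\,|z|^2\Bigr]dt,$$

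$$Q^s=\int_I p_{k+1}\Bigl[\frac s2F_{vv}(\eta_k,\eta_k)+F_{v\zeta}(\eta_k,\eta_{k+1})+\frac12F_{\zeta\zeta}(\eta_{k+1},\eta_{k+1})\Bigr]dt,$$

where $p_{k+1}$ is the last block of $p$. We write $Q=Q^1$.

Differentiating $pz=0$ gives

$$\mu'w+\mu''z=0. \tag{3.5}$$

The term $|\mu''||w|^2$ occurs in $\Gamma$ but not in $\Gamma^*$. The next lemma shows that it can be removed.

LEMMA 3.2. *There is a constant $c_0$, depending only on $h$ and $\chi$, with the following property. For every test of level $i$ there are tests $(w_N,z_N,p_N)$ of level $i$ such that $\limsup\Gamma_N\le c_0\Gamma^*$, and such that $Q_N\to Q$ if $i<k$, while $Q_N\to Q^\kappa$ if $i=k$.*

PROOF. Let $h_N,\chi_N$ be the values of $h,\chi$ at $N(t+T)/(2T)$. Below, $o(1)$ is uniform on $I$ as $N\to\infty$.

Put $w_N=h_Nw$, and let $z_N$ be the corresponding solution of (3.4) with $z_N(-T)=z(-T)$. Since $h_N\to1$ weakly, $z_N=z+o(1)$. The derivatives $\dot z_N$ are bounded.

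The function $X_N(t)=\int_{-T}^t(\chi_N-1)$ is $o(1)$ and vanishes at $\pm T$. Hence $\tilde p=p-X_N\mu''$ vanishes at $\pm T$ and satisfies

$$\tilde p=p+o(1),\qquad \dot{\tilde p}+\tilde pC_i=-\chi_N\mu''+o(1).$$

The scalar $c_N=\tilde pz_N$ is $o(1)$ and vanishes at $\pm T$. By (3.4) and (3.5),

$$\dot c_N=-\chi_N\mu''z-h_N\mu'w+o(1)=(\chi_N-h_N)\mu'w+o(1).$$

Set $p_N=\tilde p-c_Nz_N^{\mathsf T}/|z_N|^2$. For large $N$ this defines a test. It satisfies $p_N=p+o(1)$ and

$$\mu'_N=\mu'+o(1),\qquad \mu''_N=\chi_N\mu''+(\chi_N-h_N)(\mu'w)\frac{z^{\mathsf T}}{|z|^2}+o(1).$$

Since $\chi_N|w_N|^2=0$, the bound on $\limsup\Gamma_N$ follows.

If $i<k$, all the factors in $Q_N$ converge uniformly. If $i=k$, we use the weak convergences $h_N\to1$ and $h_N^2\to\kappa$. Q.E.D.

LEMMA 3.3. *For every $K>0$ there is a test of level 1 with $Q+K\Gamma<0$.*

PROOF. Let $\gamma$ be moderate, let $w,z$ be as in (3.3), and put

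$$c=\lambda z,\qquad p=\theta\,\bigl(\lambda-c\,z^{\mathsf T}/|z|^2\bigr).$$

Then $(w,z,p)$ is a test of level $k$. All the following estimates are uniform in $\gamma$.

Since $\lambda B=0$, we have $c=O(|t|)$ and $\dot c=(\dot\lambda+\lambda C)z=O(1)$. Also $c\dot z=O(1)$, because $|tw|\le1$. Thus $\mu'=O(|t|)$ and $\mu''=O(1)$. Furthermore,

$$\mu'w=\theta c\,\frac{z\cdot Bw}{|z|^2}=O\bigl(|t|(1+|B_0\gamma\cdot B_0w|)\bigr).$$

It follows from (3.2) that $\Gamma^*=O(1)$. On the support of $w$ we have $p=\lambda_0+O(|t|)$, so (3.2) and (3.3) give $Q^\kappa=\Theta(\gamma)+O(1)$. By Lemmas 3.1 and 3.2, there is a family of tests of level $k$ on which $\Gamma$ is bounded and $Q$ is unbounded.

Suppose that such a family exists at a level $i\ge2$. For each of its tests $(w,z,p)$, the triple

$$\bigl(P_i^{\mathsf T}\dot w,\ (w,z),\ (0,p)\bigr)$$

is a test of level $i-1$ with the same $Q$. Its two rows are $0$ and $(\mu',\mu'')$. Hence its $\Gamma^*$ is at most the $\Gamma$ of the original test. Lemma 3.2 now gives such a family at level $i-1$.

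By induction we reach level 1. Finally, replacing $p$ by $-p$ changes the sign of $Q$ and preserves $\Gamma$. Q.E.D.

We shall use the chattering lemma (see [5]) in the following form. A process of (1.1) with control in a simplex can be approximated by processes with the same initial state and with controls in the vertices. The trajectories converge uniformly and the controls converge weakly.

THEOREM 3.1. *Let $W$ contain a regular point $q$ at which some $D_j$ is not involutive. Suppose that $U$ lies in no affine hyperplane, and let $K>0$. Then there are processes $(\bar x,\bar u)$ and $(x,u)$ in $W$ on a common interval $I$, and a normal $\mu$ to the first, with the following properties.*

(i) *If $D_1$ is involutive near $q$, then $\mu$ is continuous and*

$$\mu(t)\bigl(x(t)-\bar x(t)\bigr)+K|\mu(t)|\,|x(t)-\bar x(t)|^2<0\qquad\text{for every }t\in I. \tag{3.6}$$

*Moreover, for some constant $c$ and all trajectories $y$ uniformly near $\bar x$,*

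$$\Bigl|\int_I\mu(y-\bar x)\,dt\Bigr|\le c\int_I|y-\bar x|^2dt. \tag{3.7}$$

(ii) *Otherwise, $|\mu|\le1$ and*

$$\int_I\bigl[\mu(x-\bar x)+K|x-\bar x|^2\bigr]dt<0. \tag{3.8}$$

PROOF. Shrink $W$ about $q$ so that the ranks are constant on it and, in case (i), $D_1$ is involutive on it. Let $k$ be the largest integer such that $D_1,\dots,D_k$ are involutive throughout $W$. Then $k\ge1$ in case (i) and $k=0$ in case (ii). Move $q$ to a point where $D_{k+1}$ is not involutive. Choose an $m$-simplex $\Sigma$ with vertices in $U$, and apply the preceding constructions with $\bar u$ its barycenter.

(i) By Taylor's formula, a change of coordinates affects (3.6) and (3.7) only through the constants. Since $K$ is arbitrary, we may work in the coordinates (2.3). Then (3.7) follows from (2.5) for any normal.

Take the test of Lemma 3.3, and put $\eta=(w,z)$ and $\hat p=(0,p)$. The normal defined by $\hat p$ is $\mu=(\mu',\mu'')$, and $\mu\eta=0$ by (3.5). Since $\beta$ is onto, $\dot\eta=A\eta+Gu_1$ for some smooth $u_1$. Let $x_\varepsilon$ be the trajectory with control $\bar u+\varepsilon u_1$ and initial state $\bar x(-T)+\varepsilon\eta(-T)$. Its control lies in $\Sigma$ for small $\varepsilon$, and

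$$x_\varepsilon=\bar x+\varepsilon\eta+\varepsilon^2\sigma+O(\varepsilon^3)$$

uniformly, with $\sigma$ smooth. By (2.5), $\int\mu\sigma\,dt=Q$. Hence $\mu\sigma+K|\mu||\eta|^2$ has negative integral, and there is a smooth function $s$ with

$$s(\pm T)=0,\qquad \dot s>\mu\sigma+K|\mu||\eta|^2\quad\text{on }I.$$

Put $\ell=(0,z^{\mathsf T}/|z|^2)$, so that $\ell\eta=1$ and $\ell G=0$. The function $\hat p+\varepsilon s\ell$ defines a normal $\mu_\varepsilon=\mu+O(\varepsilon)$, and

$$\mu_\varepsilon\eta=-\frac{d}{dt}\bigl[(\hat p+\varepsilon s\ell)\eta\bigr]=-\varepsilon\dot s.$$

Consequently

$$\mu_\varepsilon(x_\varepsilon-\bar x)+K|\mu_\varepsilon||x_\varepsilon-\bar x|^2=\varepsilon^2\bigl(\mu\sigma+K|\mu||\eta|^2-\dot s\bigr)+O(\varepsilon^3),$$

which is negative throughout $I$ for small $\varepsilon>0$.

Fix such an $\varepsilon$. Approximate $\bar x$ and $x_\varepsilon$ by the chattering lemma, keeping the function $\hat p+\varepsilon s\ell$ unchanged. It defines a normal to the approximating process as well. Since $pA=pf_x$ in these coordinates, that normal is continuous and uniformly close to $\mu_\varepsilon$. Thus (3.6) persists.

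(ii) Choose a smooth row field $\Lambda(t,x)$ near $q$ with $\Lambda G=0$ and $\Lambda(q)=\lambda_0$. For every process $(\tilde x,\tilde u)$ with $\tilde x$ near $\bar x$ and $\tilde u$ in $\Sigma$, the function $p=\theta\Lambda(t,\tilde x)$ defines a normal. This normal is affine in $\tilde u$, with coefficients continuous in $(t,\tilde x)$. It is therefore bounded by a fixed constant $c_1$. Let $\mu$ be the one belonging to $(\bar x,\bar u)$.

For moderate $\gamma$, let $x_\varepsilon$ have control $\bar u+\varepsilon w$ and initial state $\bar x(-T)+\varepsilon z(-T)$. By (2.2), (3.2) and (3.3),

$$\lim_{\varepsilon\to0}\varepsilon^{-2}\int_I\mu(x_\varepsilon-\bar x)\,dt=\int_Ip\Bigl[F_{v\zeta}(w,z)+\frac12F_{\zeta\zeta}(z,z)\Bigr]dt=\Theta(\gamma)+O(1).$$

On the other hand, $\varepsilon^{-2}\int|x_\varepsilon-\bar x|^2dt\to\int|z|^2dt=O(1)$. By Lemma 3.1, (3.8) holds for one of the normals $\pm\mu/c_1$, a suitable $\gamma$ and small $\varepsilon$. It persists under chattering, since the normals converge weakly. Q.E.D.

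## § 4. Applications to control problems with restricted phase coordinates.

We consider the following problem on a compact interval $I=[a,b]$.

PROBLEM (CP): Minimize $\int_If^0(x(t),t)\,dt$ over the processes in $W$, subject to $g^l(x(t),t)\le0$ for $t\in I_l$, where $l$ runs over a finite set.

The sets $I_l\subset I$ are closed, so that inequality constraints on the endpoints are included. The functions $g^l$ and $g^l_x$ are continuous. The function $f^0$ is measurable in $t$ and $C^1$ in $x$, and $f^0,f^0_x$ are locally bounded. Trajectories satisfying the constraints are called *admissible*, and are given the uniform norm.

ASSUMPTION (A): Some trajectory in $W$ satisfies all the constraints strictly.

DEFINITION 4.1. An admissible process $(\bar x,\bar u)$ is an *extremal* if there exist nonnegative finite measures $\nu^l$, supported in $\{t\in I_l:g^l(\bar x(t),t)=0\}$, and a row function $p$ of bounded variation, such that the measure

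$$d\pi=(pA+f^0_x)\,dt+\sum_lg^l_x\,d\nu^l$$

satisfies $\pi(I)=0$ and $p(t)=\pi((t,b])$, and

$$p(t)G(t,\bar x(t))\bar u(t)=\min_{u\in U}p(t)G(t,\bar x(t))u\qquad\text{for almost all }t.$$

This is the minimum principle in normal form. In particular, an admissible process is an extremal whenever $f^0_x+\sum a_lg^l_x$ is a normal to it, with bounded $a_l(t)\ge0$ vanishing where the constraint is inactive.

DEFINITION 4.2. The problem (CP) is *$K$-convex* if $f^0$ and all $g^l$ are $K$-convex on $W$. It is a *tracking problem of radius $\rho$* if

$$f^0=|x-r(t)|^2,\qquad g^l=|x-c_l(t)|^2-\rho^2,\qquad I_l=I,$$

where $r$ is measurable, the $c_l$ are continuous, and $r(t),c_l(t)$ are within distance $\rho$ of $W_t$.

If the sections of $W$ have diameter at most $\rho$, every tracking problem of radius $\rho$ is $1/(4\rho)$-convex.

The first theorem carries the argument of [14] over to (2.4).

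THEOREM 4.1. *Let $U=\mathbb R^m$, and let all the $D_j$ be involutive near a regular point $q$. Then there are $K>0$ and arbitrarily small neighborhoods $W$ of $q$ such that every $K$-convex problem in $W$ satisfying* (A) *has the following properties. Its admissible set is connected, every local minimizer is optimal, and an admissible process is optimal if and only if it is an extremal.*

PROOF. Let $x=\Psi(t,y)$ give the coordinates (2.4). On a small cylinder about $q$, that is, the product of a time interval and a ball in $y$, there is $K$ with

$$|\Psi(t,y')-\Psi(t,y)-\Psi_y(t,y)(y'-y)|\le K|\Psi(t,y')-\Psi(t,y)|^2.$$

Let $W$ be the image of any smaller open cylinder about $q$. By Definition 2.2, every $K$-convex function on $W$ becomes convex in $y$.

Since $\beta$ is onto, the trajectories form an open convex subset of the linear space

$$\mathcal H=\{y\text{ Lipschitz}:\ \dot y-\mathbf Ay\in\operatorname{im}\mathbf B\ \text{ a.e.}\}.$$

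For the same reason, the solutions of the linearized system along any process, with bounded control variations, form exactly $\mathcal H$. Thus (CP) is a convex program, which proves the first two assertions.

We apply the Kuhn–Tucker theorem for convex programs with a strictly feasible point [10, Chapter 8] and the Riesz representation theorem. They show that $\bar x$ is optimal if and only if there are measures $\nu^l$, with the signs and supports of Definition 4.1, such that

$$\int_If^0_x\eta\,dt+\sum_l\int g^l_x\eta\,d\nu^l=0$$

for all solutions of $\dot\eta=A\eta+Gu_1$ with bounded $u_1$. Define $p$ by the Volterra equation $p(t)=\pi((t,b])$. By Fubini's theorem, the left side equals $\pi(I)\eta(a)+\int pGu_1\,dt$. It vanishes for all $\eta(a)$ and $u_1$ if and only if $\pi(I)=0$ and $pG=0$ almost everywhere. These are the conditions for an extremal. Q.E.D.

THEOREM 4.2. *Let $W$ contain a regular point $q$ at which some $D_j$ is not involutive. Suppose that $U$ lies in no affine hyperplane, and let $\rho>0$.*

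(i) *There is a tracking problem of radius $\rho$ in $W$, with at most one constraint, which satisfies* (A) *and has an extremal that is not optimal.*

(ii) *If $D_1$ is involutive near $q$, there is a tracking problem of radius $\rho$ in $W$, with $2n$ constraints, which satisfies* (A) *and whose admissible set has a non-optimal isolated point $\bar x$. For these constraints, $\bar x$ is an extremal for every cost $f^0$.*

PROOF. Apply Theorem 3.1 with $K=1/(2\rho)$.

Suppose first that $D_1$ is not involutive near $q$. Take no constraint and $r=\bar x-\rho\mu^{\mathsf T}$. Then $f^0_x=2\rho\mu$ along $\bar x$, so $\bar x$ is an extremal. By (3.8), $x$ has smaller cost.

Now let $D_1$ be involutive near $q$, and take $r=x$. Then $x$ has cost zero, while $\bar x$ has positive cost. Let $\tilde\mu$ be any continuous row function which is uniformly so close to $\mu$ that it also satisfies (3.6). It vanishes nowhere. Associate with it the constraint $g=|\,\cdot-c(t)|^2-\rho^2$, where $c=\bar x-\rho\tilde\mu^{\mathsf T}/|\tilde\mu|$. Then

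$$g(\bar x(t),t)=0,\qquad g_x(\bar x(t),t)=2\rho\,\frac{\tilde\mu}{|\tilde\mu|},\qquad g(x(t),t)=|x-\bar x|^2+2\rho\,\frac{\tilde\mu(x-\bar x)}{|\tilde\mu|}<0.$$

So $\bar x$ is admissible, the constraint is active along it, and $x$ verifies (A).

For (i), take $\tilde\mu=\mu-\varepsilon f^0_x(\bar x,t)$ with small $\varepsilon>0$. The normal $\mu/\varepsilon$ is the sum of $f^0_x$ and a positive multiple of $g_x$. Hence $\bar x$ is an extremal.

For (ii), let $e_1,\dots,e_n$ be the coordinate rows. Use the $2n$ constraints associated with $\mu\pm\varepsilon e_l$, for small $\varepsilon>0$. An admissible trajectory $y$ satisfies $(\mu\pm\varepsilon e_l)(y-\bar x)\le0$ for all $l$, and hence

$$\mu(y-\bar x)\le-\varepsilon n^{-1/2}|y-\bar x|.$$

If $y$ is near $\bar x$, then (3.7) gives

$$\varepsilon n^{-1/2}\int_I|y-\bar x|\,dt\le c\,\|y-\bar x\|_\infty\int_I|y-\bar x|\,dt.$$

Thus $y=\bar x$ whenever $\|y-\bar x\|_\infty$ is small enough.

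Finally, let $f^0$ be any cost. For a large constant $L$, the functions $a_l^\pm=L\mp f^0_{x_l}/(2\varepsilon)$ are nonnegative along $\bar x$, and

$$f^0_x+\sum_{l,\pm}a_l^\pm(\mu\pm\varepsilon e_l)=2nL\mu.$$

The right side is a normal, so $\bar x$ is an extremal. Q.E.D.

We now state the main result. Its last condition is quasi-convexity of the set of trajectories, with the arithmetic mean replaced by an arbitrary continuous one.

THEOREM 4.3. *Let $U=\mathbb R^m$, and let $q$ be a regular point of* (1.1). *The following conditions are equivalent.*

(a) *All the $D_j$ are involutive near $q$.*

(b) *The system takes the form* (2.4) *near $q$.*

(c) *There are $K>0$ and arbitrarily small neighborhoods $W$ of $q$ such that, in every $K$-convex problem in $W$ satisfying* (A), *the optimal processes are exactly the extremals.*

(d) *There are $\rho>0$ and arbitrarily small neighborhoods $W$ of $q$ such that, in every tracking problem of radius $\rho$ in $W$ satisfying* (A), *every extremal is optimal.*

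*If $D_1$ is involutive near $q$, they are also equivalent to each of the following.*

(e) *Condition* (c), *with its conclusion replaced by: every local minimizer is optimal.*

(f) *Condition* (c), *with its conclusion replaced by: the admissible set is connected.*

(g) *There are a neighborhood $W$ of $q$ and a continuous map $M(t,x,y)$, $x,y\in W_t$, with $M(t,x,y)=M(t,y,x)$ and $M(t,x,x)=x$, such that $M(t,x(t),y(t))$ is a uniform limit of trajectories whenever $x,y$ are trajectories in $W$.*

PROOF. Conditions (a) and (b) are equivalent by Lemma 2.1. They imply (c), (e) and (f) by Theorem 4.1. The observation following Definition 4.2, with $\rho=1/(4K)$, shows that (c) implies (d). If (a) fails, Theorem 4.2 applies to every neighborhood $W$ of $q$. Its first part contradicts (d), and its second part contradicts (e) and (f). The arithmetic mean in the coordinates (2.4) shows that (b) implies (g).

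It remains to derive (a) from (g). Suppose that $D_1,\dots,D_k$, $k\ge1$, are involutive near $q$. We shall show that $D_{k+1}$ is involutive as well. Work in a small box in the coordinates (2.3), and write $M=(M_1,\dots,M_{k+1})$.

For constant controls $u,u'$, let $Z=\partial_t+(f+Gu)\oplus(f+Gu')$, a vector field in the variables $(t,x,y)$. Uniform limits of trajectories satisfy those equations in (2.3) which do not contain the control. Hence, in the sense of distributions,

$$ZM_j=P_jM_{j-1}\quad(2\le j\le k),\qquad ZM_{k+1}=F(t,M_k,M_{k+1}).$$

Varying $u,u'$ shows that $M_2,\dots,M_{k+1}$ are constant along $D_1$ in each argument. Suppose that $M_{j+1},\dots,M_{k+1}$ are annihilated by all sections $X$ of $D_j$, acting in either argument. Then $[Z,X]$ annihilates $M_{j+2},\dots,M_{k+1}$. Taking $u=u'=0$, we see that these components are constant along $D_{j+1}$. By induction, $M_{k+1}$ depends only on $(t,\zeta,\zeta')$, and $M_k$ depends only on $(t,v,\zeta,v',\zeta')$, where $v=\xi_k$.

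For fixed $v,v'$ we therefore have

$$V_{v,v'}M_{k+1}=F(t,M_k,M_{k+1}),\qquad V_{v,v'}=\partial_t+F(t,v,\zeta)\oplus F(t,v',\zeta'). \tag{4.1}$$

Apply the identity $V_{v,v'}+V_{v',v}=V_{v,v}+V_{v',v'}$ to $M_{k+1}$. By (4.1) the result is an equality of continuous functions, so we may set $\zeta'=\zeta$ in it. This gives

$$2F(t,M_k,\zeta)=F(t,v,\zeta)+F(t,v',\zeta). \tag{4.2}$$

Take $v,v'=v_0\pm\varepsilon e$, so that $M_k\to v_0$ as $\varepsilon\to0$. By the constant rank theorem, $F(t,\cdot,\zeta)$ maps a neighborhood of $v_0$ onto a submanifold. By (4.2), this submanifold contains the points $F(t,v_0,\zeta)+\frac12\varepsilon^2F_{vv}(e,e)+o(\varepsilon^2)$. Hence $F_{vv}(e,e)\in\operatorname{im}F_v$. It follows that $\Delta(t,\zeta)=\operatorname{im}F_v$ does not depend on $v$, and that it is spanned by the fields $F(t,v_1,\cdot)-F(t,v_0,\cdot)$.

Let $X,Y$ be two such fields. By (4.1), the derivatives of $M_{k+1}$ along $X\oplus0$ and $0\oplus Y$ are continuous and lie in $\Delta(t,M_{k+1})$. By (4.2), they equal $X/2$ and $Y/2$ where $\zeta=\zeta'$. For fixed $t$, the map

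$$(r,s)\longmapsto M_{k+1}(t,e^{rX}\zeta,e^{sY}\zeta)$$

is thus of class $C^1$ and tangent to $\Delta$. If a smooth 1-form $\omega$ annihilates $\Delta$, Stokes' theorem shows that the pullback of $d\omega$ vanishes. At $r=s=0$ this gives $d\omega(X,Y)=0$. Hence $\Delta$ is involutive, and so is $D_{k+1}=D_k\oplus\Delta$. Q.E.D.

REMARK 1: Constraints on both the state and the control of a smooth system $\dot x=\Phi(t,x,u)$ are covered by regarding $(x,u)$ as the state and $\dot u$ as the control. Then $D_1$ is automatically involutive.

For example, take the unicycle

$$\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2.$$

The enlarged system is regular where $u_1\ne0$, and $D_2$ is not involutive there. Theorem 4.2 (ii) applies, although the unicycle is differentially flat in the sense of [4]. So flatness cannot replace condition (b).

REMARK 2: For bounded $U$ with full affine span, Theorem 4.2 shows that (a) remains necessary for (d). It is no longer sufficient. Consider

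$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2+u_3,\qquad U=[-1,1]^2\times[0,1],$$

for which $D_1=\mathbb R^3$. Let $\theta\ge0$ be a small nonzero bump function supported inside $I$, and let $r=(0,0,\dot\theta/2)$. Then $\bar x=0$ is an extremal of the unconstrained tracking problem, with $p=(0,0,\theta)$. The trajectory with $(x_1,x_2)=N^{-2}(\sin Nt,\cos Nt)$, $u_3=0$ and $x_3(a)=0$ changes the cost by $-\frac12N^{-3}\int\theta\,dt+O(N^{-4})$, which is negative for large $N$. We do not give a complete criterion for bounded $U$, or at points which are not regular.
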